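\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\title{The Augmented MSA for Optimal Control Problems of Parabolic Equations: Counterexamples and a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract} You and Zhang state that the controls generated by the augmented Method of Successive Approximations (MSA) for semilinear parabolic equations converge in $L^2$ when the penalty factor is large. This statement is false under their assumptions. We give two counterexamples, each valid for every positive penalty factor; the second has compact control intervals and a Hamiltonian that is strictly convex in the control. We also give a short proof of a corrected theorem. It adds a Lipschitz condition in the control and requires the control sets to be intervals. For a large penalty factor, the controls then converge if the Hamiltonian is strictly convex in the control with bounded minimizers and there are at most countably many Pontryagin extremals. If instead the cost is strongly convex, they converge in $L^2$ at a linear rate.

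\section{Introduction}
This paper concerns the optimal control problem
\begin{equation}
\begin{aligned}
\min_{u,v}\ J(u,v):={}&\int_{\Omega_T}F(x,t,y,u)\,dx\,dt+\int_{\Sigma_T}G(s,t,y,v)\,ds\,dt\\
&+\int_\Omega L(x,y(x,T))\,dx,
\end{aligned}
\tag{P}\label{P}
\end{equation}
in which the state $y$ solves
\begin{equation}\label{state}
\begin{aligned}
\partial_ty+Ay+f(x,t,y,u)&=0&&\text{in }\Omega_T,\\
\partial_{n_A}y+v&=0&&\text{on }\Sigma_T,\\
y(\cdot,0)&=y_{\rm in}&&\text{in }\Omega.
\end{aligned}
\end{equation}
The elliptic operator $A$ and the remaining data are specified in Subsection 2.1.

Optimal controls of such problems are studied through Pontryagin's principle \cite{RZ}. The MSA \cite{CL} turns the principle into an iteration: compute the state, compute the adjoint state, and minimize the Hamiltonian. Sakawa and Shindo \cite{SS} added a quadratic penalty to the Hamiltonian to make the cost decrease. Bonnans \cite{B} showed that the residual in the optimality conditions then tends to zero, and Breitenbach and Borz\`i \cite{BB} carried this type of analysis over to parabolic equations. Related schemes appear in \cite{LCTE,KSS}. Convergence of the controls themselves has been obtained with a different penalty \cite{FP} and for convex stochastic problems \cite{BGS}.

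The main theorem of You and Zhang \cite[Theorem 3.5]{YZ} asserts convergence for \eqref{P} without any convexity. Its hypotheses are Assumptions 1 and 2 below, $\inf J>-\infty$, and a penalty factor $\rho$ larger than the constant $\tilde C$ of the error estimate \eqref{E}. Its conclusion is that the controls $(u_k,v_k)$ converge in $L^2(\Omega_T)\times L^2(\Sigma_T)$. The last step of the proof infers the Cauchy property from square-summability of the increments, which is not valid.

\emph{That theorem is false, so it has no proof at its stated strength.} Theorem \ref{ex1} refutes it in a few lines. Theorem \ref{ex2} shows that compact control intervals and a strictly convex Hamiltonian do not rescue it. The constant $\tilde C$ may also fail to exist (Remark \ref{noC}), although it does exist in both counterexamples. Nonconvergence of descent methods for smooth functions is a known phenomenon, usually shown by spiral examples \cite{AMA,BL}. Our second example uses an alternating series with widely separated time scales instead.

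Our replacement is Theorem \ref{main}, which proves convergence under additional hypotheses. The part of the argument that corresponds to \cite{YZ} is shortened by treating the distributed and boundary controls as one function. Under a Lipschitz condition in the control, the error estimate then follows from one energy inequality, without Gronwall's lemma, and the classical formula for the increment of the cost (compare \cite{LCTE,KSS}). The convergence proof adapts three known ideas: the pointwise passage to the limit of Natemeyer and Wachsmuth \cite{NW}, Ostrowski's argument on cluster points \cite{O}, and Nesterov's comparison along a segment \cite{N}.

Section 2 fixes the setting. In Section 3 we prove the error estimate (Subsection 3.1), state the algorithm (Subsection 3.2), and prove the corrected theorem (Subsection 3.3). Section 4 contains the counterexamples.

\medskip
\noindent\textbf{Notation} Let $Q$ be the disjoint union of $\Omega_T$ and $\Sigma_T$, with the measure $dx\,dt$ on the first part and $ds\,dt$ on the second. The norm of $L^2(Q)$ is $\|\cdot\|$. States and adjoint states are defined on $\Sigma_T$ by their traces. The argument $z\in Q$ is usually omitted. The letter $C$ denotes constants that may change from line to line.

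\section{Preliminary results}
\subsection{Problem setting}
Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded open set with $C^{2,\beta}$ boundary $\Gamma$. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$, and let $y_{\rm in}\in L^2(\Omega)$. The operator $Ay=-\sum_{i,j}\partial_j(a_{ij}(x)\partial_iy)$ has bounded symmetric coefficients and ellipticity constant $K>0$. We write
\[
B(y,\zeta)=\int_{\Omega_T}\sum_{i,j}a_{ij}\,\partial_iy\,\partial_j\zeta .
\]

Fix $r>N/2+1$ and $q>N+1$. A \emph{control} is a pair
\[
w=(u,v)\in\mathcal X:=L^r(\Omega_T)\times L^q(\Sigma_T)\subset L^2(Q),
\]
regarded as one function on $Q$. The control sets $U_{ad},V_{ad}$ are not specified in \cite{YZ}; here they are nonempty closed subsets of $\mathbb R$. Put $U_z=U_{ad}$ on $\Omega_T$ and $U_z=V_{ad}$ on $\Sigma_T$. A control is \emph{admissible} if $w(z)\in U_z$ a.e.

\begin{assumption}
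The functions $f,F,G,L$ are measurable in space and time, jointly continuous in the state and the control, and $C^2$ in the state. Moreover,
\begin{gather*}
f_y\ge C_0,\qquad |f(\cdot,0,u)|\le M_1+m_1|u|,\qquad |L(\cdot,0)|\le M_2,\\
|F(\cdot,0,u)|\le M_4+m_1|u|^r,\qquad |G(\cdot,0,v)|\le M_5+m_1|v|^q,
\end{gather*}
where $C_0,m_1>0$, $M_1\in L^r(\Omega_T)$, and $M_2,M_4,M_5$ are integrable.
\end{assumption}

\begin{assumption}
The first and second $y$-derivatives of $f,F,G,L$ are bounded in absolute value by a constant $M$.
\end{assumption}

Together these are Assumptions 1 and 2 of \cite{YZ}. The further growth conditions on $y$-derivatives listed there follow from Assumption 2 and have been omitted. Under these assumptions $J$ is finite on $\mathcal X$.

Let $\mathcal W$ be the space of $y\in L^2(0,T;H^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^1(\Omega)')$. Set $\varphi(z,y,w)=f(z,y,w)$ on $\Omega_T$ and $\varphi(z,y,w)=w$ on $\Sigma_T$. The weak form of \eqref{state} is
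\begin{equation}\label{weak}
\int_0^T\langle\partial_ty,\zeta\rangle\,dt+B(y,\zeta)+\int_Q\varphi(y,w)\zeta=0,\qquad y(0)=y_{\rm in},
\end{equation}
for all $\zeta\in L^2(0,T;H^1(\Omega))$.

\subsection{Pontryagin's Principle}
Define one Hamiltonian on $Q$ by
\[
H(z,y,w,p)=\begin{cases}F(z,y,w)-p\,f(z,y,w),&z\in\Omega_T,\\ G(z,y,w)-p\,w,&z\in\Sigma_T.\end{cases}
\]
The adjoint state of a control $w$ with state $y$ solves
\begin{equation}\label{adj}
-\int_0^T\langle\partial_tp,\zeta\rangle\,dt+B(p,\zeta)=\int_QH_y(y,w,p)\zeta,\qquad p(T)=L_y(y(T)),
\end{equation}
for the same test functions. An admissible control is an \emph{extremal} if it satisfies Pontryagin's condition
\[
H(z,y(z),w(z),p(z))=\min_{\omega\in U_z}H(z,y(z),\omega,p(z))\quad\text{for a.e. }z\in Q.
\]

We use the following textbook facts \cite{Li,LSU}. Since $f$ is monotone and Lipschitz in $y$, equations \eqref{weak} and \eqref{adj} have unique solutions in $\mathcal W$, which stay bounded in $\mathcal W$ when $w$ stays bounded in $L^2(Q)$. The space $\mathcal W$ embeds continuously in $C([0,T];L^2(\Omega))$, and integration by parts in time holds in it. It embeds compactly in $L^2(Q)$, by the Aubin--Lions lemma and the trace inequality $\|y\|_{L^2(\Gamma)}^2\le C\|y\|_{L^2(\Omega)}\|y\|_{H^1(\Omega)}$.

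\section{Method of Successive Approximations}
\subsection{Error Estimate}
Let $w,w'$ be controls with states $y,y'$, let $p$ be the adjoint state of $w$, and put
\[
\delta y=y'-y,\qquad D(w,w')=\int_Q\big[H(y,w',p)-H(y,w,p)\big].
\]
The estimate that defines $\tilde C$ in \cite[Lemma 3.3]{YZ} is
\begin{equation}\label{E}
J(w')-J(w)\le D(w,w')+\tilde C\|w'-w\|^2\qquad\text{for all }w,w'\in\mathcal X.
\end{equation}
We prove it under the following condition, which is absent from \cite{YZ}.

\begin{assumption}
The functions $f,f_y,F_y,G_y$ are Lipschitz in the control, uniformly in the other variables.
\end{assumption}

The first lemma is the usual $L^\infty$ bound. We include its proof by Stampacchia's truncation method for completeness.

\begin{lemma}\label{pb}
Under Assumptions 1 and 2, every adjoint state satisfies $|p|\le C_1$ a.e.\ in $Q$, where $C_1>0$ depends only on $\Omega,T,K,C_0,M$.
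\end{lemma}
\begin{proof}
For $\kappa\ge\kappa_0:=\max(M,M/C_0)$, let $\zeta=(p-\kappa)_+$ and let $\mu(\kappa)$ be the measure of $\{p>\kappa\}\cap\Omega_T$. On this set $H_y\le M-C_0p\le-C_0\zeta$, and $\zeta(T)=0$. Test \eqref{adj} with $\zeta$ on $(t,T)$ and use the trace map $W^{1,1}(\Omega)\to L^1(\Gamma)$:
\[
\|\zeta\|_{L^\infty(L^2)}^2+\|\zeta\|_{L^2(H^1)}^2\le C\int_{\Sigma_T}\zeta\le C\mu(\kappa)^{1/2}\|\zeta\|_{L^2(H^1)}.
\]
The left side is therefore at most $C\mu(\kappa)$. The embedding $L^\infty(L^2)\cap L^2(H^1)\subset L^\sigma(\Omega_T)$, $\sigma=2+4/N$ \cite[Chapter II]{LSU}, gives
\[
(\kappa'-\kappa)^\sigma\mu(\kappa')\le C\mu(\kappa)^{\sigma/2}\qquad(\kappa'>\kappa\ge\kappa_0).
\]
Since $\sigma/2>1$, a nonnegative nonincreasing function with this property vanishes at a level bounded in terms of $\kappa_0,C,\sigma$ and $\mu(\kappa_0)\le|\Omega_T|$ \cite[Chapter II, Lemma B.1]{KS}. The same argument applies to $-p$, and the bound passes to the trace.
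\end{proof}

\begin{lemma}\label{en}
Under Assumptions 1 and 2,
\[
\|\delta y(T)\|_{L^2(\Omega)}+\|\delta y\|\le C\|\varphi(y,w')-\varphi(y,w)\|.
\]
\end{lemma}
\begin{proof}
Test the difference of the state equations with $\delta y$. Since $f_y\ge C_0$,
\[
\tfrac12\|\delta y(T)\|_{L^2(\Omega)}^2+\min(K,C_0)\|\delta y\|_{L^2(H^1)}^2\le\|\varphi(y,w')-\varphi(y,w)\|\,\|\delta y\|.
\]
The trace inequality gives $\|\delta y\|\le C\|\delta y\|_{L^2(H^1)}$, and the claim follows.
\end{proof}

\begin{lemma}\label{err}
Under Assumptions 1--3, there is $\tilde C>0$ such that
\begin{equation}\label{E2}
|J(w')-J(w)-D(w,w')|\le\tilde C\|w'-w\|^2\qquad\text{for all }w,w'\in\mathcal X.
\end{equation}
\end{lemma}
\begin{proof}
Test the difference of the state equations with $p$, test \eqref{adj} with $\delta y$, and subtract. The terms containing $B$ cancel, leaving
\[
\int_\Omega L_y(y(T))\,\delta y(T)=-\int_Q\big[p\,(\varphi(y',w')-\varphi(y,w))+H_y(y,w,p)\,\delta y\big].
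\]
The running cost is $H+p\varphi$. Hence $J(w')-J(w)-D(w,w')$ equals
\begin{align*}
&\int_Q\big[H(y',w',p)-H(y,w',p)-H_y(y,w,p)\,\delta y\big]\\
&\qquad+\int_\Omega\big[L(y'(T))-L(y(T))-L_y(y(T))\,\delta y(T)\big].
\end{align*}
For $|p|\le C_1$, the function $H_y$ is uniformly Lipschitz in $(y,w)$. By the mean value theorem, the two integrands are bounded in absolute value by $C(|\delta y|+|w'-w|)|\delta y|$ and $M|\delta y(T)|^2$. Now apply Lemma \ref{en}, whose right side is at most $C\|w'-w\|$.
\end{proof}

\begin{remark}\label{noC}
Assumptions 1 and 2 alone do not imply \eqref{E}. Take $f=y-\sqrt{|u|}$, $F=G=0$, $L=1-\cos y$ and $y_{\rm in}=0$. For $w=0$ we have $y=p=0$, so $J(w)=D(w,w')=0$. For $w'=(\varepsilon,0)$ we have $y'=\sqrt\varepsilon\,(1-e^{-t})$. As $\varepsilon\downarrow0$, $J(w')/\varepsilon$ has a positive limit, whereas $\|w'-w\|^2=|\Omega_T|\varepsilon^2$.
\end{remark}

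\subsection{Augmented MSA}
In our notation, Algorithm 2 of \cite{YZ} reads as follows.

\begin{algorithm}[H]
\caption{Augmented MSA}\label{alg}
\begin{algorithmic}[1]
\State Choose an admissible control $w_0$ and a penalty factor $\rho>0$.
\For{$k=0,1,2,\dots$}
\State Compute the state $y_k$ and the adjoint state $p_k$ of $w_k$.
\State For a.e.\ $z\in Q$, choose
\[
w_{k+1}(z)\in\operatorname*{arg\,min}_{\omega\in U_z}\big\{H(z,y_k(z),\omega,p_k(z))+\rho(\omega-w_k(z))^2\big\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{YZ}, speaking of a sequence generated by the algorithm presupposes that the minimizers exist and define controls. An inadmissible initial control is also covered: discard it and start from $w_1$.

\subsection{Convergence of algorithm}
The next assumption supplies compactness.

\begin{assumption}
The sets $U_{ad},V_{ad}$ are intervals. There is $R\in\mathcal X$ such that, for a.e.\ $z\in Q$, all $y\in\mathbb R$ and all $|p|\le C_1$, the function $H(z,y,\cdot,p)$ is strictly convex on $U_z$ and attains its minimum over $U_z$ at a point of $[-R(z),R(z)]$.
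\end{assumption}

It holds for compact intervals if $f$ is affine in $u$ and $F,G$ are strictly convex in the control. It holds for arbitrary closed intervals if $f=f_0(z,y)-u$, $F=F_0(z,y)+\alpha u^2$ and $G=G_0(z,y)+\alpha v^2$ with $\alpha>0$. It does not require $J$ to be convex.

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and let $J_*$, the infimum of $J$ over the admissible controls, be finite. Suppose that \eqref{E} holds with some $\tilde C>0$, as it does under Assumption 3. Let $(w_k)$ be generated by Algorithm \ref{alg} with $\rho>\tilde C$.
\begin{enumerate}
\item[(a)] The costs $J(w_k)$ are nonincreasing, and
\[
\sum_{k\ge0}\|w_{k+1}-w_k\|^2\le\frac{J(w_0)-J_*}{\rho-\tilde C}.
\]
\item[(b)] Let Assumption 4 hold. Then $(w_k)$ is relatively compact in $\mathcal X$, and its cluster points are extremals. If there are at most countably many extremals, or if some cluster point is $L^2$-isolated among the extremals, then the whole sequence converges in $\mathcal X$, and hence in $L^2(\Omega_T)\times L^2(\Sigma_T)$.
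\item[(c)] Let $U_{ad},V_{ad}$ be intervals, let \eqref{E2} hold with the same $\tilde C$, and let $J-\alpha\|\cdot\|^2$ be convex on the admissible controls for some $\alpha>0$. Then there is $\tilde w\in L^2(Q)$ such that
\[
\|w_k-\tilde w\|\le C(1-\theta)^{k/2},\qquad\theta=\frac{\alpha}{\alpha+\rho+\tilde C}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Integrating the minimality property of $w_{k+1}$ gives
\begin{equation}\label{min}
D(w_k,w_{k+1})+\rho\|w_{k+1}-w_k\|^2\le D(w_k,w)+\rho\|w-w_k\|^2
\end{equation}
for every admissible $w$. With $w=w_k$, this and \eqref{E} yield
\begin{equation}\label{desc}
(\rho-\tilde C)\|w_{k+1}-w_k\|^2\le J(w_k)-J(w_{k+1}).
\end{equation}
Sum over $k$.

\smallskip
(b) \emph{Compactness.} The value $w_{k+1}(z)$ lies on the segment joining $w_k(z)$ to the minimizer of $H(z,y_k(z),\cdot,p_k(z))$. Otherwise, projecting it onto that segment would reduce the penalty without increasing $H$. By induction,
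\[
|w_k|\le\max(|w_0|,R)\in\mathcal X.
\]
Thus $y_k,p_k$ are bounded in $\mathcal W$. Any subsequence has a further subsequence along which $y_k\to y$ and $p_k\to p$ weakly in $\mathcal W$ and a.e.\ in $Q$. By (a), $\sum_k|w_{k+1}-w_k|^2$ is integrable, so also $w_{k+1}-w_k\to0$ a.e.

Fix $z$ outside the exceptional null sets, and let $\omega$ be a cluster value of $w_k(z)$ along this subsequence. Passing to the limit in the update gives
\[
H(y,\omega,p)\le H(y,\omega',p)+\rho(\omega'-\omega)^2\qquad\text{for all }\omega'\in U_z.
\]
Replace $\omega'$ by $\omega+\lambda(\omega'-\omega)$, use convexity, divide by $\lambda$ and let $\lambda\downarrow0$. This shows that $\omega$ is the unique minimizer $w(z)$ of $H(z,y(z),\cdot,p(z))$. Hence $w_k\to w$ a.e.\ along the subsequence, and in $\mathcal X$ by dominated convergence.

\emph{The limit is an extremal.} Apply Lemma \ref{en} to $w$ and $w'=w_k$. Its right side tends to zero by dominated convergence. Thus $y$ is the state of $w$, and $y_k(T)\to y(T)$ in $L^2(\Omega)$. For $|p|\le C_1$, the function $H_y$ is bounded. It is also continuous in $(y,w,p)$, because the bound on $H_{yy}$ makes it a uniform limit of difference quotients of $H$. We may therefore pass to the limit in \eqref{adj}. So $p$ is the adjoint state of $w$, and $w$ is an extremal.

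\emph{The whole sequence.} Let $\tilde w$ be any cluster point and $d_k=\|w_k-\tilde w\|$. Since $\liminf d_k=0$ and $d_{k+1}-d_k\to0$, every number in $[0,\limsup d_k]$ is a cluster value of $(d_k)$. By the preceding steps, each such number is the distance from $\tilde w$ to an extremal. If $\limsup d_k>0$, there are thus uncountably many extremals, and $\tilde w$ is not isolated among them. Under either hypothesis in (b) we get $d_k\to0$ for some $\tilde w$. Relative compactness then gives convergence in $\mathcal X$.

\smallskip
(c) Using \eqref{E}, \eqref{min} and \eqref{E2} in turn, we obtain for every admissible $w$
\begin{align*}
J(w_{k+1})&\le J(w_k)+D(w_k,w)+\rho\|w-w_k\|^2\\
&\le J(w)+(\rho+\tilde C)\|w-w_k\|^2.
\end{align*}
Take $w=w_k+\theta(w'-w_k)$ with $w'$ admissible. Strong convexity gives
\[
J(w)\le(1-\theta)J(w_k)+\theta J(w')-\alpha\theta(1-\theta)\|w'-w_k\|^2.
\]
The quadratic terms cancel, since $(\rho+\tilde C)\theta=\alpha(1-\theta)$. Taking the infimum over $w'$ yields $J(w_{k+1})-J_*\le(1-\theta)(J(w_k)-J_*)$. By \eqref{desc}, $\|w_{k+1}-w_k\|\le C(1-\theta)^{k/2}$, and summing this geometric series proves the claim.
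\end{proof}

The convexity hypothesis in (c) holds, for example, if $f$ is affine in $(y,u)$ and $L$, $F-\alpha u^2$, $G-\alpha v^2$ are jointly convex in the state and the control.

\section{Counterexamples}
In both examples $\Omega$ and $A$ are arbitrary, $y_{\rm in}=0$, and the iterates are uniquely determined. Both satisfy Assumptions 1--3, so $\tilde C$ exists. Since they work for every $\rho>0$, each contradicts \cite[Theorem 3.5]{YZ}, however $\tilde C$ is chosen.

\begin{theorem}\label{ex1}
Let $U_{ad}=V_{ad}=\mathbb R$, $w_0=0$, and
\[
f=y,\qquad F=\sqrt{1+u^2}-u,\qquad G=v^2,\qquad L=0.
\]
Then Assumptions 1--3 hold and $J\ge0$, but $\|u_k\|_{L^2(\Omega_T)}\to\infty$ for every $\rho>0$.
\end{theorem}
\begin{proof}
We have $f_y=1$, all other $y$-derivatives vanish, and the growth conditions hold because $r,q>2$. Every adjoint state is zero. Hence $v_k=0$, and the $u_k$ are constants satisfying
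\[
2\rho(u_{k+1}-u_k)=-F'(u_{k+1})>0.
\]
A finite limit of this increasing sequence would be a zero of $F'$, and $F'$ has none.
\end{proof}

Here $H$ is strictly convex in the control and there are no extremals. So the condition on minimizers in Assumption 4 cannot be dropped from Theorem \ref{main}(b). The second example shows that the hypothesis on the extremals cannot be dropped either.

\begin{theorem}\label{ex2}
Let $T=2$, $U_{ad}=[-1,1]$ and $V_{ad}=[0,1]$. There are data, $C^\infty$ in the state and the control, which satisfy Assumptions 1--4 and $\inf_{\mathcal X}J>-\infty$, and there is an admissible $w_0$, such that for every $\rho>0$ the sequence $(u_k)$ does not converge in $L^2(\Omega_T)$, even weakly.
\end{theorem}

The state will store the value $a$ of the control on the time interval $(0,1)$. The later values $b_1,b_2,\dots$ of the control decay one after another during the iteration, and they push $a$ in alternating directions as they do so.

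\begin{proof}
\emph{The data.} Choose $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le2$ and $\chi(a)=a$ on $[-1,1]$. For $n\ge1$ put
\[
I_n=[2-2^{1-n},\,2-2^{-n}),\qquad c_n(a)=\exp\big(-4^n+(-2)^n\chi(a)\big).
\]
The intervals $I_n$ partition $[1,2)$. For $|a|\le1$,
\begin{equation}\label{cn}
|I_n|\,c_n'(a)=(-1)^nc_n(a),\qquad e^{-4^n-2^n}\le c_n(a)\le e^{-4^n+2^n}\le1.
\end{equation}
Define $L=-\chi(e^2y)^2$, $G=C_1(1+v)^2$, and
\[
(f,F)=\begin{cases}\big(y-e^{-t}u,\ u^2\big),&0<t<1,\\[2pt] \big(y,\ c_n(e^ty)\chi(u)^2\big),&t\in I_n.\end{cases}
\]
Here $C_1$ is the constant of Lemma \ref{pb}. This is not circular, since $G$ is independent of $y$ and does not affect $M$.

The functions $c_n,c_n',c_n''$ are bounded on $\mathbb R$ by $C4^n\exp(-4^n+2^{n+1})$, hence uniformly in $n$. Assumptions 1--3 follow. The control intervals are compact and $H$ is strictly convex on them, so Assumption 4 holds. Finally, $J\ge-4|\Omega|$ on $\mathcal X$.

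\emph{The iteration.} Consider admissible controls of the form
\[
v=0,\qquad u=a\ \text{ on }\Omega\times(0,1),\qquad u=b_n\ \text{ on }\Omega\times I_n,
\]
with constants $a,b_n$. The state and the adjoint state are then independent of $x$. The state is given by $e^ty=a\min(t,1)$. By \eqref{adj}, the function $e^{-t}p$ equals $-2a$ at $t=2$, has derivative $-c_n'(a)b_n^2$ on $I_n$, and is constant on $(0,1)$. By \eqref{cn}, its value on $(0,1)$ is $g-2a$, where
\[
g=\sum_{n\ge1}(-1)^nc_n(a)b_n^2 .
\]
Up to terms independent of the control, $H$ therefore equals $(u-a)^2+gu$ for $t<1$ and $c_n(a)u^2$ for $t\in I_n$. On $\Sigma_T$ it is increasing in $v\in[0,1]$, because $|p|\le C_1$. So the algorithm preserves this form of the control and reduces to
\begin{equation}\label{rec}
a_{k+1}=\Pi(a_k-\tau g_k),\qquad b_{n,k+1}=\frac{b_{n,k}}{1+c_n(a_k)/\rho},
\end{equation}
where $\Pi$ is the projection onto $[-1,1]$, $\tau=1/(2+2\rho)$, and $g_k$ is the value of $g$ at step $k$. We start from $a_0=0$ and $b_{n,0}=1$ for all $n$.

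With $\xi=c_n(a_k)/\rho\le1/\rho$, the second recursion gives
\[
c_n(a_k)b_{n,k}^2=\rho\,\frac{(1+\xi)^2}{2+\xi}\,\big(b_{n,k}^2-b_{n,k+1}^2\big).
\]
The fraction lies between $1/2$ and $1+\xi$, so
\begin{equation}\label{drop}
\tfrac\rho2\big(b_{n,k}^2-b_{n,k+1}^2\big)\le c_n(a_k)b_{n,k}^2\le(\rho+1)\big(b_{n,k}^2-b_{n,k+1}^2\big).
\end{equation}

\emph{Separation of scales.} Let $k_n=\lceil\exp(2\cdot4^n)\rceil$. For $m\le n$, \eqref{cn}, \eqref{rec} and Bernoulli's inequality give
\[
0<b_{m,k_n}\le\big(1+e^{-4^n-2^n}/\rho\big)^{-k_n}\le\rho\,e^{-4^n+2^n}.
\]
For $m>n$, summing the first inequality in \eqref{drop} gives
\[
0\le1-b_{m,k_n}^2\le\tfrac2\rho\,k_n\,e^{-4^m+2^m}.
\]
Consequently
\[
\varepsilon_n:=\sum_{m\le n}b_{m,k_n}^2+\sum_{m>n}\big(1-b_{m,k_n}^2\big)\longrightarrow0.
\]
Between steps $k_{n-1}$ and $k_n$, the quantity $b_{n,k}^2$ decreases by at least $1-\varepsilon_{n-1}-\varepsilon_n$. All the other $b_{m,k}^2$ together decrease by at most $\varepsilon_{n-1}+\varepsilon_n$. Summing \eqref{drop} over these steps therefore yields
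\begin{equation}\label{alt}
(-1)^n\sum_{k=k_{n-1}}^{k_n-1}g_k\ge\frac\rho2-o(1)\qquad(n\to\infty).
\end{equation}

\emph{Conclusion.} Suppose that $(a_k)$ converges. It then eventually avoids at least one of the endpoints $\pm1$. If it avoids $-1$, then $a_{k+1}\le a_k-\tau g_k$ for large $k$. For even $n$, \eqref{alt} gives
\[
a_{k_n}-a_{k_{n-1}}\le-\tau\rho/2+o(1),
\]
a contradiction. If it avoids $1$, then $a_{k+1}\ge a_k-\tau g_k$ for large $k$, and odd $n$ give a contradiction in the same way. Hence $\int_{\Omega\times(0,1)}u_k=|\Omega|\,a_k$ has no limit.
\end{proof}

In this example every control with $a\in[-1,1]$, all $b_n=0$ and $v=0$ is an extremal, in agreement with Theorem \ref{main}(b). The Hamiltonian is strictly, but not uniformly, convex in the control. We do not decide here whether the hypothesis on the extremals is still needed under uniform convexity.

\end{document}
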